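\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\I}{\mathcal I}
\newcommand{\Nat}{\mathbb N}
\newcommand{\Ind}{\mathrm{Ind}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\NF}{\mathrm{NF}}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\op}[1]{\mathit{#1}}
\newcommand{\num}[1]{\underline{#1}}

\title{The Decision Problem for Fixed Domains and Minimal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fixed domain semantics admits only models whose elements are all denoted by ground terms. We determine the degree of the resulting satisfiability problem for every quantifier prefix and every finite one-sorted signature with a constant, with or without equality. The problem is decidable or complete for one of $\Pi^0_1$, $\Sigma^0_2$ and $\Sigma^1_1$. Two explicit thresholds on the number of universal quantifiers, together with the position of the existential ones, tell which. In particular, all five maximal decidable prefix classes with function symbols remain decidable. Without equality, fixed domain satisfiability coincides with first-order satisfiability whenever some function symbol has more arguments than the prefix has universal quantifiers.

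The first threshold also governs the minimal model semantics. For finite sets of definite clauses with at most $k$ variables per clause, validity of first-order sentences in the minimal model is decidable exactly if $k$ lies below it. The main step is a decision procedure for the full first-order theory of the minimal model of any finite equality-free set of flat and one-variable definite clauses.
\end{abstract}

\section{Introduction}

A clause set $N$ over function symbols $\F$ can entail a sentence $\Psi$ in three senses. We write $N\models\Psi$ if $\Psi$ is true in all models of $N$. We write $N\models_\F\Psi$ if it is true in those models in which every element is the value of a ground term, and $N\models_\Ind\Psi$ if it is true in the minimal model $\I_N$. The last two relations are the appropriate ones when $N$ describes numbers, lists, messages or other finitely generated data.

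Horbach and Weidenbach~\cite{HW10} gave a superposition calculus for $\models_\F$ that is complete in the limit for $\forall^*\exists^*$ conjectures. They left open what happens for other alternations, beginning with $\exists\forall$. Their larger aim was to identify decidable classes for $\models_\F$ and $\models_\Ind$, as had been done for $\models$. For $\models$, the standard answer is the classification of prefix classes~\cite{BGG}. This article gives the corresponding classification for $\models_\F$, and one for $\models_\Ind$ over definite clauses.

Consider the induction axiom
\[
\forall u\,\exists y\,\forall z.\ \bigl(G(u,0)\wedge(G(u,y)\to G(u,s(y)))\bigr)\to G(u,z).
\]
It is valid over $\F=\{0,s\}$, but not in first-order logic. It contains a binary predicate and an $\exists\forall$ alternation. Still, its negation has the prefix $\exists\forall\exists$, for which fixed domain satisfiability turns out to be decidable over this signature. For the prefix $\exists\forall\forall\exists$, the problem is $\Sigma^1_1$-complete. If we then add a ternary function symbol and allow no equality, the problem becomes easier again: it is $\Pi^0_1$-complete, and ordinary superposition is refutationally complete for it.

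To describe the general situation, let $\Sigma$ be a finite one-sorted signature with a constant. Let $r$ and $p$ be the largest arities of its function symbols and of its predicate symbols other than equality, with $p=0$ if there are no such predicates. Call $\Sigma$ \emph{branching} if $r\ge2$ or if there are two unary function symbols. Put
\[
d(\Sigma)=\begin{cases}
1&\text{if $\Sigma$ has equality and is branching,}\\
2&\text{if not, and $r\cdot p\ge2$,}\\
\infty&\text{otherwise,}
\end{cases}
\]
\[
e(\Sigma)=\begin{cases}
d(\Sigma)&\text{if $\Sigma$ has equality,}\\
\max(d(\Sigma),r)&\text{otherwise.}
\end{cases}
\]
For a prefix with $k$ universal quantifiers, fixed domain satisfiability behaves as follows (Theorem~\ref{thm:fixed}):
\[
\begin{array}{l|ccc}
 &\text{no }\exists&\exists^+\forall^*&\text{some $\exists$ after a $\forall$}\\\hline
k<d(\Sigma)&\text{decidable}&\text{decidable}&\text{decidable}\\
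d(\Sigma)\le k<e(\Sigma)&\Pi^0_1\text{-complete}&\Pi^0_1\text{-complete}&\Pi^0_1\text{-complete}\\
e(\Sigma)\le k&\Pi^0_1\text{-complete}&\Sigma^0_2\text{-complete}&\Sigma^1_1\text{-complete}
\end{array}
\]

For $r\ge1$, the first row consists of the five classical decidable classes with function symbols. In the notation of~\cite{BGG}, these are $[\mathit{all},(\omega),(\omega)]$, $[\exists^*\forall\exists^*,\mathit{all},\mathit{all}]$, $[\exists^*,\mathit{all},\mathit{all}]_=$, $[\mathit{all},(\omega),(1)]_=$ and Shelah's class $[\exists^*\forall\exists^*,\mathit{all},(1)]_=$. Fixing the domain changes their satisfiable sentences, but it does not move the border of decidability.

The second row arises because Skolem functions can then be replaced by terms of the given signature (Theorem~\ref{thm:skolem}). The third row shows that the passage to the limit in~\cite{HW10} cannot be avoided. It also shows that no arithmetical success criterion can cover $\exists\forall$ conjectures.

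In Section~\ref{sec:minimal}, we prove that the same number $d(\Sigma)$ bounds decidability for $\models_\Ind$. There, $k$ counts the variables per clause of a finite definite clause set, and the conjecture is an arbitrary first-order sentence (Theorem~\ref{thm:minimal}). In the equality-free case we can add flat definite clauses with any number of variables (Theorem~\ref{thm:flat}). The resulting class is known to be decidable for $\models$ by ordered resolution. It contains all tree automata and the clause models of cryptographic protocols with single blind copying~\cite{CC03,SV08}. Earlier work and the origins of our techniques are discussed in Section~\ref{sec:conclusion}.

\section{Preliminaries}

\subsection*{Signatures, Terms and Clauses}

A \emph{signature} $\Sigma$ consists of a finite set $\F$ of function symbols, a finite set of predicate symbols, and the information whether equality $\approx$ may be used. There is one sort, and $\F$ contains a constant $c$. The numbers $r,p,d(\Sigma),e(\Sigma)$ are defined as in the introduction. We write $\T(\F)$ for the algebra of ground terms and $t|_\pi$ for the subterm of $t$ at position $\pi$. Variables and constants have depth $0$. A \emph{context} is a term other than $x$ whose set of variables is $\{x\}$. It may contain $x$ several times.

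A clause is \emph{definite} if it has exactly one positive literal. It is a \emph{one-variable clause} if it has at most one variable. It is \emph{flat} if each atom has the form $P(x)$ or $P(g(x_1,\dots,x_n))$, where $P$ is unary and the list $x_1,\dots,x_n$ contains all variables of the clause, possibly with repetitions.

For a finite set $L$ of terms, $\NF(L)$ is the set of ground terms that have no instance of a member of $L$ as a subterm.

\subsection*{Herbrand Models}

As in~\cite{HW10}, a \emph{Herbrand model} is a model in which every element is the value of a term in $\T(\F)$. It is \emph{free} if different ground terms have different values. An equality-free sentence with a Herbrand model has a free one. Indeed, pulling the predicates back along the surjective evaluation map preserves all equality-free formulas.

For $w\in\{\exists,\forall\}^*$, let $\Sat(\Sigma,w)$ be the set of prenex $\Sigma$-sentences with prefix $w$ that have a Herbrand model. Hardness refers to many-one reductions.

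The \emph{minimal model} $\I_N$ of a definite clause set $N$ is the Herbrand model whose true ground atoms are exactly those entailed by $N$. A satisfiable Horn clause set has the same minimal model as its definite part.

The condition $k<d(\Sigma)$ holds exactly in the following cases:
\begin{itemize}
\item[(a)] $r=0$, or $\Sigma$ has no equality and $p=0$.
\item[(b)] $r=1$; $\Sigma$ has no equality or only one unary function symbol; and $p\le1$ or $k\le1$.
\item[(c)] $\Sigma$ has no equality, $r\ge2$ and $k\le1$.
\item[(d)] $\Sigma$ has equality and is branching, and $k=0$.
\end{itemize}
Case (a) is trivial for all our problems. Either there are only finitely many Herbrand models, all finite, or all atoms are propositional.

\subsection*{Known Decidability Results}

We use the following theorems. MSO stands for monadic second-order logic.
\begin{itemize}
\item[(K1)] The MSO theory of $\T(\F)$ is decidable if $r\le1$. So is the MSO theory of the class of countable structures with one unary function~\cite{Rabin}.
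\item[(K2)] First-order satisfiability is decidable for equality-free $\exists^*\forall\exists^*$ sentences with arbitrary function and predicate symbols (Gurevich, Maslov and Orevkov; see~\cite{BGG}).
\item[(K3)] Satisfiability is decidable for finite equality-free sets of flat and one-variable clauses~\cite{CC03,SV08}.
\item[(K4)] Given $L$ and a tree automaton, it is decidable whether the automaton accepts a term in $\NF(L)$. This is because $\NF(L)$ is effectively recognized by an automaton with disequality constraints, and emptiness is decidable for such automata, including their products with ordinary ones~\cite{CJ03}.
\end{itemize}

\section{Satisfiability in Fixed Domains}\label{sec:fixed}

We first identify a situation in which fixing the domain has no effect. Then we give the decision procedures and the lower bounds, and combine them in Theorem~\ref{thm:fixed}.

\subsection{Skolemization inside the Signature}

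Suppose that a term $f(t_1,\dots,t_r)$ has fewer than $r$ variables. Then the depths of the arguments of its instances cannot vary independently. This leaves terms that a sentence can reach only through its variables, and we use such terms as Skolem terms.

\begin{theorem}[Skolemization]\label{thm:skolem}
Let $\Phi$ be an equality-free prenex sentence with $k<r$ universal quantifiers. Then $\Phi$ has a Herbrand model over $\F$ if and only if it is satisfiable.
\end{theorem}

\begin{proof}
Let $\mathfrak M\models\Phi$. Let $x_1,\dots,x_k$ and $y_1,\dots,y_m$ be the universal and existential variables in prefix order. Say that $y_j$ is preceded by $x_1,\dots,x_{l_j}$, so that $l_1\le\dots\le l_m$. Choose Skolem functions $\op{sk}_j$ in $\mathfrak M$.

Let $f$ have arity $r$ and put $s(x)=f(x,c,\dots,c)$. Let $K\ge2$ exceed the depth of every term in $\Phi$. For $1\le i\le r$ and $1\le j\le m$, define
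\[
n_{j,i}=K\cdot3^{(j-1)r+i},\qquad v_j=f(x_1,\dots,x_{l_j},c,\dots,c),
\]
\[
w_j=f\bigl(s^{n_{j,1}-1}(v_j),\dots,s^{n_{j,r}-1}(v_j)\bigr).
\]
Call the ground instances $w_j(\bar a)$ \emph{special}. The $i$th argument of $w_j(\bar a)$ has depth $n_{j,i}+\delta$, where $\delta$ is the largest depth in $\bar a$, and $\delta=0$ if $l_j=0$. A special term determines $j$: by the difference of the depths of its first two arguments if $r\ge2$, and by its depth if $r=1$. It then also determines $\bar a$.

Let $\theta$ map each $x_h$ to a ground term $a_h$ and each $y_j$ to $w_j(a_1,\dots,a_{l_j})$. We claim that $t\theta$ is not special for any non-variable subterm $t$ of $\Phi$.

Otherwise $t=f(t_1,\dots,t_r)$ and $t\theta=w_j(\bar b)$. So $t_i\theta$ has depth $n_{j,i}+\delta$, with $\delta$ determined by $\bar b$. Consider the leaf of $t_i$ on a longest branch of $t_i\theta$. It is not a constant, because $n_{j,i}>K$.

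Suppose that this leaf is a variable $y_{j'}$ with $l_{j'}=0$. Then $n_{j,i}+\delta=n_{j',r}+\varepsilon$ with $0<\varepsilon<K$. If $j\le j'$, then $l_j=0$ and $\delta=0$, which is impossible modulo $K$. If $j>j'$, then $n_{j,i}\ge3n_{j',r}$ is too large.

So the leaf is a universal variable or a variable $y_{j'}$ with $l_{j'}>0$. In both cases
\[
n_{j,i}+\delta=\varepsilon_i+\lambda_i+\mathrm{depth}(a_{h_i}),
\qquad 0\le\varepsilon_i<K,\quad \lambda_i\in\{0,n_{1,r},\dots,n_{m,r}\},
\]
for some $h_i\in\{1,\dots,k\}$. For $k=0$ this is already a contradiction. Otherwise $k<r$ gives $i\ne i'$ with $h_i=h_{i'}$. Subtracting the two equations and reducing modulo $K$ yields $\varepsilon_i=\varepsilon_{i'}$, and hence
\[
n_{j,i}+\lambda_{i'}=n_{j,i'}+\lambda_i.
\]
Since ternary representations are unique, $\lambda_i=n_{j,i}$ and $\lambda_{i'}=n_{j,i'}$. This forces $i=r=i'$, a contradiction. The claim follows.

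Define $\eta:\T(\F)\to\mathfrak M$ by recursion. On special terms, put $\eta(w_j(\bar a))=\op{sk}_j(\eta(\bar a))$. On all other terms, put $\eta(g(\bar b))=g^{\mathfrak M}(\eta(\bar b))$. By the claim and induction on $t$, the element $\eta(t\theta)$ is the value of $t$ under the assignment
\[
x_h\mapsto\eta(a_h),\qquad y_j\mapsto\op{sk}_j(\eta(a_1),\dots,\eta(a_{l_j})),
\]
for every term $t$ of $\Phi$. Pull the predicates of $\mathfrak M$ back along $\eta$. In the resulting structure on $\T(\F)$, the matrix of $\Phi$ holds under every $\theta$. So this structure is a Herbrand model of $\Phi$. The converse is trivial.
\end{proof}

\begin{example}
The bound is sharp. The sentence $\exists u\,\forall x_1\dots x_r.\ P(u)\wedge\bigwedge_{g\in\F}\neg P(g(x_1,\dots,x_{n_g}))$, where $n_g$ is the arity of $g$, is satisfiable. It has no Herbrand model.\hfill$\Diamond$
\end{example}

\subsection{Decidable Classes}

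Theorem~\ref{thm:skolem} does not help with one universal quantifier over a unary signature. There, we remove the predicates of higher arity and use (K1). For finite strings, such a reduction is due to Eiter, Gottlob and Gurevich~\cite{EGG}. We need it for infinite algebras, so we include a proof.

Two distinct elements of a relational structure are \emph{adjacent} if they occur together in a tuple of a relation. Degree and distance refer to this graph, and $\Ball(a,n)$ is the set of elements at distance at most $n$ from $a$. The degree of an algebra is that of the structure formed by the graphs of its operations.

\begin{lemma}\label{lem:witness}
Let $\mathcal B$ and $\mathcal R$ be disjoint finite sets of predicate symbols. Let $\Psi=\forall x\exists y_1\dots y_{m-1}.\varphi$, where $\varphi$ is quantifier-free over $\mathcal B\cup\mathcal R\cup\{\approx\}$. From $\Psi$ and $\Delta\in\Nat$ one can compute a number $\ell$ with the following property.

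If a $\mathcal B$-structure $\mathfrak A$ of degree at most $\Delta$ has an expansion satisfying $\Psi$, then it has such an expansion and a set $W$ of at most $\ell$ elements such that every $a$ has witnesses for $\bar y$ in $W\cup\Ball(a,m)$. Distances are taken in $\mathfrak A$.
\end{lemma}

\begin{proof}
Let $\mathfrak M\models\Psi$ expand $\mathfrak A$. For each $a$, choose witnesses and let the \emph{block} $B_a$ consist of $a$ and these witnesses. Let $H_a$ be the connected component of $a$ in the graph induced on $B_a$. List $B_a$ without repetitions as $\bar h_a\bar f_a$, where $\bar h_a$ starts with $a$ and lists $H_a$. The \emph{type} of $a$ consists of the length of $\bar h_a$ and the atomic type of $\bar h_a\bar f_a$ in $\mathfrak M$. The number of possible types is finite and computable.

Let $\beta=(\Delta+1)^{4m}$, which bounds the size of balls of radius $4m$. Put $\gamma(n)=mn(1+m\beta+3\beta^2)$.

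\smallskip\emph{Cells.}
A \emph{cell} is a type together with prescribed values for some positions of $\bar f_a$. The other positions are \emph{open}. The \emph{members} of the cell are the elements $a$ of that type for which $\bar f_a$ has the prescribed values. The \emph{petal} of a member is the set of entries of $\bar f_a$ at open positions. A cell is \emph{$n$-wide} if every set of at most $n$ elements is disjoint from the petal of some member.

We construct a set $\mathcal C$ of $\gamma(|\mathcal C|)$-wide cells such that every element is a member of one of them. Start with one cell per type and no prescribed values. Suppose that a set $Z$ with $|Z|\le\gamma(|\mathcal C|)$ meets all petals of some cell. Replace this cell by the at most $m\gamma(|\mathcal C|)$ cells that prescribe one more value from $Z$. No member is lost.

Record the numbers of cells with $m,m-1,\dots,0$ open positions. Each step decreases this vector lexicographically, and the bound above leaves a computable finite set of possible next vectors. By K\"onig's lemma, the tree of all such sequences of vectors is finite, so it can be computed. Hence the process stops, and $|\mathcal C|$ has a computable bound $n_0$. Put $\ell=\gamma(n_0)$ and $n=|\mathcal C|$.

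\smallskip\emph{Reserved petals.}
Let $K$ be the set of all values prescribed in $\mathcal C$. Call $a$ \emph{fixed} if $H_a$ meets $K$. Let $K'$ be the union of $K$ and the blocks of all fixed elements. Then $|K'|\le mn+m^2n\beta$.

For each triple $(C,i,j)\in\mathcal C\times\{1,\dots,\beta\}\times\mathbb Z_3$, choose a member of $C$ and call its petal $P(C,i,j)$. We require that these petals avoid $K'$ and that petals of different triples have distance more than $4m$. This is possible, since each successive choice has to avoid at most $|K'|+3\beta n\cdot m\beta\le\gamma(n)$ elements. Let $W$ be the union of $K'$ and these petals. Then $|W|\le\ell$.

\smallskip\emph{New blocks.}
Choose greedily a colouring $\chi$ with $\beta$ colours in which distinct elements at distance at most $4m$ have different colours. Let $a$ be not fixed, and choose a cell $C_a\in\mathcal C$ with member $a$. The set $\Ball(a,2m)$ meets at most one reserved petal. If it meets $P(C,i,j)$, put $j_a=j+1$, and otherwise put $j_a=0$. Then $P_a=P(C_a,\chi(a),j_a)$ is disjoint from $\Ball(a,2m)$.

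Let $a'$ be the member chosen for the triple $(C_a,\chi(a),j_a)$. The new block $B'_a$ is the set of entries of $\bar h_a\bar f_{a'}$. It consists of $H_a$, $P_a$ and the values prescribed by $C_a$, and these three sets are disjoint. For fixed $a$, put $B'_a=B_a$.

We claim that if $a$ is not fixed and $b\ne a$, then $B'_b$ does not meet both $H_a$ and $P_a$. If $b$ is fixed, then $B'_b\subseteq K'$ avoids $P_a$. Otherwise, as $K$ avoids $H_a\cup P_a$, there are four cases.
\begin{itemize}
\item $H_b$ meets both sets. Then $P_a$ meets $\Ball(a,2m)$, which was excluded.
\item $P_b$ meets both sets. Then $P_b=P_a$, and again $P_a$ meets $\Ball(a,2m)$.
\item $H_b$ meets $H_a$ and $P_b$ meets $P_a$. The former gives $\chi(a)\ne\chi(b)$ and the latter $\chi(a)=\chi(b)$.
\item $H_b$ meets $P_a$ and $P_b$ meets $H_a$. Then $j_b=j_a+1$ and $j_a=j_b+1$, which is impossible in $\mathbb Z_3$.
\end{itemize}

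\emph{The new expansion.}
For every $a$ that is not fixed, consider the $\mathcal R$-atoms over $B'_a$ that involve both $H_a$ and $P_a$. Give each of them the value that its image under $\bar h_a\bar f_{a'}\mapsto\bar h_a\bar f_a$ has in $\mathfrak M$. By the claim, these atoms lie over no other new block, so the changes do not interfere. Leave all other atoms unchanged.

Fixed elements keep their witnesses. For any other $a$, we check that $\bar h_a\bar f_{a'}$ now has the old atomic type of $\bar h_a\bar f_a$. An atom that avoids $P_a$ is unchanged and is its own image. An atom that avoids $H_a$ is unchanged and agrees with its image, because $a$ and $a'$ have the same type. Among the remaining atoms, the $\mathcal R$-atoms are right by definition. The remaining $\mathcal B$-atoms and equations are false on both sides, because $H_a$ neither meets nor is adjacent to $P_a$ or $\bar f_a$. So $a$ has witnesses in $B'_a\subseteq W\cup\Ball(a,m)$.
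\end{proof}

\begin{lemma}\label{lem:mso}
Let $r\le1$ and let $\Phi$ be a prenex sentence with at most one universal quantifier. From $\Phi$ and $\Delta$ one can compute an MSO sentence that holds in an $\F$-algebra of degree at most $\Delta$ if and only if the algebra has an expansion satisfying $\Phi$.
\end{lemma}

\begin{proof}
Write the prefix as $\exists\bar u\forall x\exists\bar y$. Let $\mathcal R$ contain the predicates of $\Phi$. Let $\mathcal B$ contain the graphs of the function symbols and a new unary predicate $U_i$ for each $u_i$. Move the $u_i$ into the last quantifier block and add the conjuncts $U_i(u_i)$. Name each non-variable subterm by a further variable of that block, using the graphs. The result is a sentence $\Psi$ as in Lemma~\ref{lem:witness}, and $\Phi$ holds if and only if $\Psi$ holds for some singletons $U_i$.

Take $\varphi,m,\beta,\ell$ from that lemma and its proof. The MSO sentence asserts the existence of singletons $U_i$, of elements $w_1,\dots,w_\ell$, and of a colouring with $\beta$ colours that is injective on each ball of radius $m$. An \emph{address} is a colour or one of the $w_j$. At an element $x$, a colour denotes the element of that colour in $\Ball(x,m)$, if there is one, and $w_j$ denotes itself. Denotation is first-order definable.

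The sentence further asserts the existence of sets $X_{R,\bar\alpha}$, for $R\in\mathcal R$ and address tuples $\bar\alpha$ of matching length, such that:
\begin{enumerate}
\item If $\bar\alpha$ at $x$ and $\bar\alpha'$ at $x'$ denote the same tuple, then $x\in X_{R,\bar\alpha}$ if and only if $x'\in X_{R,\bar\alpha'}$.
\item For every $x$, some addresses $\alpha_0,\dots,\alpha_{m-1}$ denote at $x$ elements $y_0=x,y_1,\dots,y_{m-1}$ that satisfy $\varphi$, when each atom $R(y_{i_1},\dots,y_{i_n})$ is read as $x\in X_{R,\alpha_{i_1}\dots\alpha_{i_n}}$.
\end{enumerate}
By (1), such sets describe relations, and by (2) these relations satisfy $\Psi$. Conversely, the expansion given by Lemma~\ref{lem:witness} provides such sets.
\end{proof}

\begin{proposition}\label{prop:decidable}
There is an algorithm that, given $\Sigma$ and a prenex $\Sigma$-sentence with $k<d(\Sigma)$ universal quantifiers, decides whether the sentence has a Herbrand model.
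\end{proposition}

\begin{proof}
Case (a) is trivial. Case (c) follows from Theorem~\ref{thm:skolem} and (K2).

In case (b), let $\mathcal K=\{\T(\F)\}$ if there is no equality. Otherwise let $\mathcal K$ be the class of all term-generated $\F$-algebras. In the latter situation there is one unary function, and each algebra is the union of the orbits of the constants. Each element has at most two preimages in each orbit. So in both situations the degree is at most $2|\F|+1$. Satisfiability of MSO sentences in $\mathcal K$ is decidable by (K1), since the substructure generated by the constants is MSO-definable. If $p\le1$, we quantify the predicates existentially. If $k\le1$, we use Lemma~\ref{lem:mso}.

In case (d), the sentence is $\exists\bar u.\varphi$. Let $\Theta$ consist of $\bar u$, the constants and the subterms of $\varphi$. We show that if there is a Herbrand model, then there is one with at most $2|\Theta|$ elements.

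Take a Herbrand model with a satisfying assignment, and let $D$ be the set of values of $\Theta$. Call a table entry $g(\bar a)$ \emph{used} if $\bar a$ are the values of the arguments of some $g(\bar t)\in\Theta$. Keep $D$, the predicates on $D$ and the used entries. Every completion of these data satisfies the sentence. Let $D_0\subseteq D$ be generated from the constants by used entries. If $D_0=D$, give all unused entries the value of $c$.

Otherwise let $D\setminus D_0=\{d_1,\dots,d_n\}$. The original model is term-generated, so $D_0$ is not closed under its operations. Hence some entry $g(\bar a)$ with arguments in $D_0$ is unused. Add new elements $z_1,\dots,z_n$ and put $g(\bar a)=z_1$. As $\Sigma$ is branching, there are two different entries whose arguments include $z_i$ and lie in $\{z_i,c\}$. Give one of them the value $d_i$ and, for $i<n$, the other the value $z_{i+1}$. Give all remaining entries the value of $c$. The result is term-generated.
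\end{proof}

\subsection{Undecidable Classes}

The lower bounds have to hold for each single signature. The next two lemmas provide the encodings for $d(\Sigma)=1$ and for $d(\Sigma)=2$.

\begin{lemma}\label{lem:two}
Let $\Sigma$ be branching. There are contexts $s,q$ with the following property. For every set $A$, element $o\in A$ and maps $S,Q:A\to A$ with $S(o)\ne o$, there is an $\F$-algebra on $A$ in which all constants denote $o$, the contexts $s,q$ denote $S,Q$, and every value $g(a_1,\dots,a_n)$ with $n\ge1$ lies in $\{o,S(a_1),Q(a_1)\}$.
\end{lemma}

\begin{proof}
If $r=1$, take two unary symbols. Otherwise let $f$ have arity $r$, and put $s(x)=f(x,c,\dots,c)$ and $q(x)=f(x,s(c),\dots,s(c))$. The table entries needed for $s$ and for $q$ are disjoint. Give all other entries the value $o$.
\end{proof}

\begin{lemma}\label{lem:numerals}
Let $r\cdot p\ge2$ and $m\ge1$. One can compute a context $\sigma$, equality-free atoms $Z(x)$ and $Q_1(x,y),\dots,Q_m(x,y)$, and an equality-free universal sentence $\zeta$ with $r$ variables such that the following holds for the \emph{numerals} $\num n=\sigma^n(c)$.
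\begin{enumerate}
\item In every free Herbrand model of $\zeta$, exactly the numerals satisfy $Z$.
\item For all $R_1,\dots,R_m\subseteq\Nat^2$, there is a free Herbrand model of $\zeta$ in which $Q_i(\num a,\num b)$ holds if and only if $(a,b)\in R_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ have arity $p$. In both cases below we also define $Q_0$, and put $Z(x)=Q_0(x,x)$.

Suppose that $f$ has arity $r\ge2$. Write $x\ast y$ for $f(x,y,\dots,y)$ and put $\sigma(x)=x\ast c$. Let $Q_i(x,y)=P(t,\dots,t)$ with $t=(x\ast y)\ast\num i$, and let $O(x)=Q_{m+1}(x,x)$. The sentence $\zeta$ consists of $O(c)$, $Z(c)$, all $\neg O(g(\bar x))$ with $g\ne c$, all $\neg Z(g(\bar x))$ with $g\notin\{c,f\}$, and
\[
Z(f(x_1,\dots,x_r))\leftrightarrow Z(x_1)\wedge O(x_2)\wedge\dots\wedge O(x_r).
\]

Suppose that $r=1$, so $p\ge2$. Take a unary symbol $s$. Put $\sigma=s^{m+1}$ and $Q_i(x,y)=P(s^i(x),y,\dots,y)$. The sentence $\zeta$ consists of $Z(c)$, of $Z(x)\leftrightarrow Z(\sigma(x))$, of $\neg Z(s^i(c))$ for $1\le i\le m$, and of $\neg Z(s^i(g(\bar x)))$ for $0\le i\le m$ and $g\notin\{c,s\}$.

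In both cases (1) follows by induction on terms, and $\zeta$ holds when $Z$ and $O$ have their intended meaning. The atoms $Q_i(\num a,\num b)$ with $1\le i\le m$ are pairwise different, and none is an instance of an atom of $\zeta$. This gives (2).
\end{proof}

\begin{proposition}\label{prop:ground}
Let $d(\Sigma)<\infty$. Entailment of ground atoms by finite sets of definite $\Sigma$-clauses with at most $d(\Sigma)$ variables per clause is $\Sigma^0_1$-hard.
\end{proposition}

\begin{proof}
Let $d(\Sigma)=1$. The uniform word problem for finitely presented semigroups on two generators is $\Sigma^0_1$-hard~\cite{Post,Hall}. Read words as compositions of the contexts $s,q$ of Lemma~\ref{lem:two}. Turn each defining relation $u_i=v_i$ into the clause $\to u_i(x)\approx v_i(x)$. If $u=v$ in the semigroup, these clauses entail $u(c)\approx v(c)$. Otherwise Lemma~\ref{lem:two} gives a countermodel: adjoin a new identity $o$ to the semigroup and let $S,Q$ be the left multiplications by the generators.

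Let $d(\Sigma)=2$. It is $\Sigma^0_1$-hard to decide whether a two-counter machine with states $1,\dots,m$ reaches $(m,0,0)$ from $(1,0,0)$~\cite{Minsky}. Use Lemma~\ref{lem:numerals} and take the clauses $\to Z(c)$, $Z(x)\to Z(\sigma(x))$ and $\to Q_1(c,c)$. An increment, a decrement and a successful zero test of the first counter are represented by
\begin{align*}
Z(x),Z(y),Q_i(x,y)&\to Q_j(\sigma(x),y),\\
Z(x),Z(y),Q_i(\sigma(x),y)&\to Q_j(x,y),\\
Z(y),Q_i(c,y)&\to Q_j(c,y).
\end{align*}
The second counter is treated symmetrically. The atom of every reachable configuration is entailed. By Lemma~\ref{lem:numerals}, the reachable configurations also yield a model. So $Q_m(c,c)$ is entailed exactly if $(m,0,0)$ is reachable.
\end{proof}

A \emph{tiling system} consists of a finite set $D$, subsets $D_0,D_*\subseteq D$ and a set $T\subseteq D^3$. A \emph{tiling} is a map $\tau:\Nat^2\to D$ such that $\tau(0,0)\in D_0$ and $(\tau(i,j),\tau(i+1,j),\tau(i,j+1))\in T$ for all $i,j$. Column $i$ is \emph{marked} if $\tau(i,j)\in D_*$ for some $j$.

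\begin{lemma}\label{lem:tiling}
The existence of a tiling in which column $0$ is marked is $\Sigma^0_2$-hard. The existence of a tiling in which all columns are marked is $\Sigma^1_1$-hard.
\end{lemma}

\begin{proof}
It is $\Sigma^0_2$-hard to decide whether a deterministic Turing machine diverges on some input. Use the standard tiles that make consecutive columns carry consecutive configurations, and provide no tile for the halting state. Separate tiles, started by $D_0$, force column $0$ to carry an initial configuration whose tape is either $1^n\#$ followed by blanks, or $1^\omega$. Let $D_*$ contain just the tile for $\#$ in column $0$. Then column $0$ can be marked exactly if the machine diverges on some finite input.

By~\cite{Harel}, it is $\Sigma^1_1$-hard to decide whether a set of Wang tiles can tile $\Nat^2$ with a given tile $t_*$ at infinitely many positions $(i,0)$. Add a flag and a bit to each tile, and require the following. The origin is flagged. The flag passes from $(i,j)$ to $(i+1,j)$. A flagged tile with bit $1$ is $t_*$. The bits at $(i+1,j)$ and $(i,j+1)$ agree. Let $D_*$ contain the tiles with bit $1$.

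A mark at $(i,j)$ forces $t_*$ at $(i+j,0)$. So if all columns are marked, $t_*$ recurs. Conversely, given a recurring tiling, flag exactly the positions $(i,0)$, and set the bit at $(i,j)$ exactly if $t_*$ is at $(i+j,0)$.
\end{proof}

\begin{proposition}\label{prop:hard}
Let $e(\Sigma)<\infty$. From a tiling system one can compute a universal $\Sigma$-sentence $\alpha$ with $e(\Sigma)$ variables and quantifier-free formulas $Z(x)$ and $M(x,y)$ such that:
\begin{enumerate}
\item $\alpha\wedge\exists y.M(c,y)$ has a Herbrand model if and only if some tiling marks column $0$.
\item $\alpha\wedge\forall x\exists y.(Z(x)\to M(x,y))$ has a Herbrand model if and only if some tiling marks all columns.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $D=\{1,\dots,m\}$.

\smallskip\emph{Case $d(\Sigma)=2$.} Here $e(\Sigma)=\max(2,r)$. Use Lemma~\ref{lem:numerals}. Let $\alpha$ consist of $\zeta$, of $\bigvee_{i\in D_0}Q_i(c,c)$, and of the statement that, for all $x,y$ satisfying $Z$, exactly one $Q_i(x,y)$ with $i\in D$ holds and
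\[
\bigvee_{(i,j,l)\in T}Q_i(x,y)\wedge Q_j(\sigma(x),y)\wedge Q_l(x,\sigma(y)).
\]
Put $M(x,y)=Z(y)\wedge\bigvee_{i\in D_*}Q_i(x,y)$. These formulas are equality-free, so it suffices to consider free models. By Lemma~\ref{lem:numerals}, the free models of $\alpha$ describe exactly the tilings.

\smallskip\emph{Case $d(\Sigma)=1$.} Only one universal variable is available, so we let it run through codes of tuples. Take $s,q$ from Lemma~\ref{lem:two}. Put $\sigma=s^6$ and $\num n=\sigma^n(c)$, and let $Z(x)$ be $q(x)\approx x$. Write $\op{pre},\op{col},\op{row},\op{up},\op{til}$ for the contexts $q(s^i(x))$ with $i=1,\dots,5$.

The intended meaning uses the pairing $\langle i,j\rangle=(i+j)(i+j+1)/2+i$. The context $\op{pre}$ is the predecessor. The other four send $\langle i,j\rangle$ to $i$, $j$, $\langle i,j+1\rangle$ and $\tau(i,j)$. Note that $\langle i,j+1\rangle+1=\langle i+1,j\rangle$ and $\langle i,0\rangle+1=\langle0,i+1\rangle$.

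The sentence $\alpha$ contains the ground formulas
\[
Z(c),\qquad \op{pre}(c)\approx\op{col}(c)\approx\op{row}(c)\approx c,\qquad \op{up}(c)\approx\num1,\qquad \bigvee_{i\in D_0}\op{til}(c)\approx\num i.
\]
It also states the following for all $x$ with $Z(x)$, where $x'$ abbreviates $\sigma(x)$:
\begin{gather*}
Z(x')\wedge\bigwedge_{1\le i\le5}\neg Z(s^i(x))\wedge x'\not\approx c\wedge\op{pre}(x')\approx x,\\
\op{row}(x)\not\approx c\to\op{col}(x')\approx\sigma(\op{col}(x))\wedge\op{row}(x')\approx\op{pre}(\op{row}(x))\wedge\op{up}(x')\approx\sigma(\op{up}(x)),\\
\op{row}(x)\approx c\to\op{col}(x')\approx c\wedge\op{row}(x')\approx\sigma(\op{col}(x))\wedge\op{up}(x')\approx\sigma^2(\op{up}(x)),\\
\bigvee_{(i,j,l)\in T}\op{til}(x)\approx\num i\wedge\op{til}(\sigma(\op{up}(x)))\approx\num j\wedge\op{til}(\op{up}(x))\approx\num l.
\end{gather*}
Finally, $\alpha$ contains \emph{closure axioms}. Every constant equals $c$. For every $g\in\F$ of arity $n\ge1$ and all $i_1,\dots,i_n\in\{0,\dots,5\}$, put $t_j=s^{i_j}(\op{col}(\op{row}^{j-1}(x)))$ and require
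\[
Z(x)\to g(\bar t)\approx c\vee g(\bar t)\approx s(t_1)\vee g(\bar t)\approx q(t_1).
\]
Put $M(x,y)=Z(y)\wedge\op{col}(y)\approx x\wedge\bigvee_{i\in D_*}\op{til}(y)\approx\num i$.

Given a tiling, apply Lemma~\ref{lem:two} to $A=\Nat$, $o=0$ and $S(n)=n+1$. Let $Q(6n)=6n$. For $1\le i\le5$, let $Q(6n+i)$ be six times the intended value of the $i$th context at $n$. This is a Herbrand model of $\alpha$ that describes the tiling.

Conversely, take any Herbrand model of $\alpha$. The numerals satisfy $Z$, and the axioms for $\op{pre}$ and $x'\not\approx c$ make them pairwise distinct. By induction, $\op{pre},\op{col},\op{row},\op{up}$ act on them as intended. So $\op{til}$ maps numerals to numerals and describes a tiling.

Let $U$ be the set of values of the terms $s^i(\num n)$ with $0\le i\le5$. By the above, $U$ is closed under $s$ and $q$. Every tuple over $U$ is the value of some tuple $\bar t$ at a numeral. By the closure axioms, $U$ is therefore closed under all of $\F$. Hence $U$ is the whole universe, and exactly the numerals satisfy $Z$. Thus $\exists y.M(\num i,y)$ holds exactly if column $i$ is marked. Both claims follow.
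\end{proof}

\subsection{The Classification for Fixed Domains}

\begin{theorem}[Fixed Domain Classification]\label{thm:fixed}
Let $\Sigma$ be a signature and let $w$ be a prefix with $k$ universal quantifiers. Then $\Sat(\Sigma,w)$ is
\begin{enumerate}
\item decidable if $k<d(\Sigma)$, uniformly in $\Sigma$ and $w$;
\item $\Pi^0_1$-complete if $d(\Sigma)\le k<e(\Sigma)$, or if $k\ge d(\Sigma)$ and $w\in\forall^*$;
\item $\Sigma^0_2$-complete if $k\ge e(\Sigma)$ and $w\in\exists^+\forall^*$;
\item $\Sigma^1_1$-complete if $k\ge e(\Sigma)$ and $w\notin\exists^*\forall^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) is Proposition~\ref{prop:decidable}.

A satisfiable universal sentence has a Herbrand model, namely the substructure of any model that is generated by the constants. Together with Theorem~\ref{thm:skolem}, this shows that the problem in (2) is first-order satisfiability, which is in $\Pi^0_1$. Hardness follows from Proposition~\ref{prop:ground} by negating the ground atom and adding vacuous quantifiers.

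A sentence $\exists\bar u\forall\bar x.\varphi(\bar u,\bar x)$ has a Herbrand model if and only if $\forall\bar x.\varphi(\bar t,\bar x)$ is satisfiable for some ground terms $\bar t$. This is a $\Sigma^0_2$ condition. In general, a Herbrand model is given by a set of ground atoms, and truth of sentences with prefix $w$ is arithmetical in that set. This gives the upper bound in (4).

For hardness in (3) and (4), we use Lemma~\ref{lem:tiling} and Proposition~\ref{prop:hard}. Rename the variables of $\alpha$ to universal variables of $w$. In (3), let $y$ be a leading existential variable. In (4), let $x$ be a universal variable and $y$ a later existential one. The matrix of $\alpha$ contains no existential variable. So prefixing the conjunction of the two matrices with $w$ gives an equivalent sentence.
\end{proof}

The same renaming combines a clause set with a negated conjecture. This translates the results into statements about entailment.

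\begin{corollary}\label{cor:entail}
Let $N$ range over finite $\Sigma$-clause sets with at most $k$ variables per clause, and let $\Psi$ range over prenex $\Sigma$-sentences with at most $k$ existential quantifiers.
\begin{enumerate}
\item If $k<d(\Sigma)$, then $N\models_\F\Psi$ is decidable.
\item If $\Sigma$ has no equality and $k<r$, then $N\models_\F\Psi$ if and only if $N\models\Psi$.
\item If $k\ge e(\Sigma)$, then $N\models_\F\Psi$ is $\Pi^0_2$-complete for conjectures with prefix $\forall$, and $\Pi^1_1$-complete for conjectures with prefix $\exists\forall$.
\end{enumerate}
\end{corollary}

\section{Validity in Minimal Models}\label{sec:minimal}

We now restrict only the clause set and allow arbitrary first-order conjectures. The difficult case is (c). Already the clause $\to P(f(x,x))$ defines a set that no tree automaton recognizes, and recursive clauses can nest such equality tests without bound. We replace non-linear patterns by new function symbols. The predicates then become regular, while the universe becomes a set of normal forms.

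\subsection{Theories of Normal Forms}

\begin{lemma}\label{lem:nf}
Let $\mathcal G$ be a finite set of function symbols, let $L$ be a finite set of terms over $\mathcal G$, and let a complete deterministic bottom-up tree automaton over $\mathcal G$ be given. Consider the relational structure on $\NF(L)$ with equality, the graphs of the symbols in $\mathcal G$ and, for each state, the set of terms that reach it. Its first-order theory is decidable, uniformly in these data.
\end{lemma}

\begin{proof}
We use three kinds of tests. A \emph{symbol test} says that $x$ has the symbol $g$ at position $\pi$. An \emph{equality test} says that $x|_\pi$ and $y|_{\pi'}$ exist and are equal. A \emph{state test} says that $x|_\pi$ exists and reaches a given state. Call Boolean combinations of tests \emph{local}. Atomic formulas are local, and local formulas without variables can be evaluated. So it suffices to compute a local equivalent of $\exists x.\varphi(x,\bar y)$ for local $\varphi$.

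\smallskip\emph{Equations.}
Distinguish cases according to which of the subterms $y_j|_\pi$ mentioned in $\varphi$ exist. We call existing subterms of $\bar y$ \emph{parameters}. They lie in $\NF(L)$, because this set is closed under subterms. Distinguish also the finitely many cases $x=t(\bar z)$, where $t$ is linear and its variables lie at a fixed depth below all positions mentioned in $\varphi$. Pass to disjunctive normal form.

Each disjunct consists of a local condition on $\bar y$ and asks for ground terms $\bar z$ such that $t\in\NF(L)$ and certain equations, disequations and state conditions hold on parameters and subterms of $t$. Apply a most general unifier of the equations without parameters, or drop the disjunct if there is none. Decompose each remaining equation $t'=y_j|_\pi$ into symbol tests on $y_j$ and equations between variables and parameters. Substitute these parameters for the variables. All equations have now become local conditions on $\bar y$.

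\smallskip\emph{Negative conditions.}
Let $\bar z$ now denote the remaining variables. A case distinction on the states of $\bar z$ and of the parameters settles all state conditions. The condition $t\in\NF(L)$ says that $\bar z$ lie in $\NF(L)$ and that no subexpression of $t$ that begins with a function symbol is an instance of a member of $L$.

For expressions $t',t''$ built from $\bar z$ and parameters, each of the statements ``$t'$ is an instance of $l$'' and ``$t'=t''$'' is either false or equivalent to a conjunction of symbol and equality tests. These statements now occur only negated. After distributing, and moving conditions on $\bar y$ outside, we are left with formulas
\begin{equation}\label{eq:neg}
\exists\bar z\in\NF(L).\ \psi(\bar z)\wedge\neg\theta_1\wedge\dots\wedge\neg\theta_n.
\end{equation}
Here $\psi$ prescribes the states of $\bar z$ and is otherwise a conjunction of negated symbol and equality tests on $\bar z$. Each $\theta_l$ is an equality test between a subterm $z^{(l)}$ of $\bar z$ and a subterm $y^{(l)}$ of $\bar y$.

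Solvability of $\psi$ in $\NF(L)$ is decidable. Indeed, a symbol or equality test on $\bar z$ says that $\bar z$ is an instance of one of finitely many tuples $\bar u$ of terms. Take a new symbol $\#$, and add the terms $\#(\bar u)$ for all negated tests to $L$. Then apply (K4) to the regular set of terms $\#(\bar a)$ whose arguments lie in $\T(\mathcal G)$ and have the prescribed states.

\smallskip\emph{Elimination.}
We treat (\ref{eq:neg}) by induction on $n$. If $\psi$ has no solution, the formula is false. Otherwise find a solution $\bar a$ by enumeration. Let $b_l$ be the value of $z^{(l)}$ at $\bar a$, where $l$ ranges over the indices for which this value exists. Then (\ref{eq:neg}) is equivalent to
\[
\bigwedge_l\neg(y^{(l)}=b_l)\ \vee\ \bigvee_l\Bigl(y^{(l)}=b_l\wedge\exists\bar z\in\NF(L).\ \psi\wedge\neg(z^{(l)}=b_l)\wedge\bigwedge_{1\le i\le n,\ i\ne l}\neg\theta_i\Bigr).
\]
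In the first alternative $\bar a$ is a witness, and in the others $\theta_l$ has been replaced by an equivalent condition. Equality with a ground term is a conjunction of symbol tests. So each remaining quantified formula is a disjunction of formulas (\ref{eq:neg}) with $n-1$ in place of $n$.
\end{proof}

\subsection{Flat and One-Variable Clauses}

Let $N$ be a finite equality-free set of flat and one-variable definite clauses. Until Theorem~\ref{thm:flat}, we assume that all predicates are unary. The variable of every one-variable clause is called $x$.

Following~\cite{SV08}, call a context \emph{reduced} if it is not a composition of two contexts. Every context is a composition of reduced ones. Whether $g(u_1,\dots,u_n)$ is reduced depends only on the set $\{u_1,\dots,u_n\}$.

Two different reduced contexts have at most one common instance. To see this, suppose that an idempotent most general unifier $\mu$ of $s(x)$ and $s'(y)$ is not ground. By symmetry, we may assume that it fixes $y$. Then $s'(y)=s(x\mu)$. So either $s=s'$, or $s'$ is not reduced.

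Compute a finite set $S$ of reduced contexts with the following properties.
\begin{itemize}
\item[(S1)] $S$ contains $g(x,\dots,x)$ for every non-constant $g\in\F$.
\item[(S2)] Every context in a one-variable clause of $N$, and every context that is an argument of a member of $S$, is a composition of members of $S$.
\item[(S3)] With each member, $S$ contains all terms that have the same set of arguments.
\end{itemize}
Closing under (S2) terminates, because only smaller terms are added. Closing under (S3) afterwards creates no new arguments.

Let $B$ be the set of all ground terms up to some depth. Choose this depth so that $B$ contains all ground subterms of $N$ and of $S$, and all common instances of different members of $S$.

A \emph{pattern} is a member of $B$, a member of $S$, or a \emph{flat pattern} $g(x_{i_1},\dots,x_{i_n})$. A flat pattern has at least two different variables, numbered in order of first occurrence. Every ground term $t$ has a unique \emph{decomposition} $t=\varphi(a_1,\dots,a_m)$, given by the first applicable rule:
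\begin{enumerate}
\item If $t\in B$, then $\varphi=t$ and $m=0$.
\item If $t=s(a)$ with $s\in S$, then $\varphi=s$ and $a_1=a$.
\item Otherwise $t$ is \emph{generic}, $\varphi$ is a flat pattern, and the $a_i$ are pairwise distinct.
\end{enumerate}
Let $\mathcal G$ contain a symbol $[\varphi]$ for each pattern, with one argument per variable of $\varphi$. The \emph{code} of $t$ is $[\varphi]$ applied to the codes of the $a_i$. The \emph{value} of a ground $\mathcal G$-term results from replacing each $[\varphi]$ by $\varphi$. So the code of $t$ has value $t$, and subterms of codes are codes.

\begin{lemma}\label{lem:codes}
One can compute a finite set $L$ such that $\NF(L)$ is the set of codes. On codes, each operation of $\T(\F)$ is effectively first-order definable from the graphs of the symbols in $\mathcal G$.
\end{lemma}

\begin{proof}
For each argument $u$ of a member of $S$, define a $\mathcal G$-term $\hat u(y)$. If $u$ is ground, it is $[u]$. If $u=s_1(\dots s_l(x)\dots)$ with $s_i\in S$ and $l\ge0$, it is $[s_1](\dots[s_l](y)\dots)$. If $a\notin B$ has the code $b$, then $u(a)$ has the code $\hat u(b)$. Put $B'=B\cup\{s(a)\mid s\in S,\ a\in B\}$.

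Let $L$ contain the following terms:
\begin{itemize}
\item the finitely many non-codes whose arguments are codes and whose value lies in $B'$;
\item for each flat pattern $\varphi$, the terms obtained from $[\varphi](\bar x)$ by identifying two variables;
\item for each flat pattern $\varphi=g(x_{i_1},\dots,x_{i_n})$ and each $g(u_1,\dots,u_n)\in S$, the term $[\varphi](\bar x)\mu$, if $(x_{i_1},\dots,x_{i_n})$ and $(\hat u_1(y),\dots,\hat u_n(y))$ have a most general unifier $\mu$.
\end{itemize}
No ground instance of these terms is a code. Conversely, let $[\varphi](\bar b)$ be a non-code whose arguments are codes and whose value lies outside $B'$. Then $\varphi$ is a flat pattern. Moreover, two arguments coincide, or the value is $s(a)$ with $s\in S$ and $a\notin B$. So the term is an instance of a term of the second or third kind. Every non-code has a minimal subterm that is not a code, so $\NF(L)$ is the set of codes.

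Finally, let $b,b_1,\dots,b_n$ be the codes of $t,t_1,\dots,t_n$. For $t\in B'$, the relation $t=g(t_1,\dots,t_n)$ is a finite table. For $t\notin B'$, it holds exactly in the following two cases, both of which are definable:
\begin{itemize}
\item $b=[g(x_{i_1},\dots,x_{i_n})](b'_1,\dots,b'_m)$ for a flat pattern, and $b_j=b'_{i_j}$ for all $j$;
\item $b=[g(u_1,\dots,u_n)](b')$ for a member of $S$, and $b_j=\hat u_j(b')$ for all $j$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:regular}
One can compute a complete deterministic bottom-up tree automaton over $\mathcal G$, and for each predicate $P$ a set of states, such that $\I_N\models P(t)$ if and only if the code of $t$ reaches one of these states.
\end{lemma}

\begin{proof}
Let $W$ be the set of compositions of at most $l$ members of $S$, including $x$. Choose $l\ge1$ so that $W$ contains all contexts mentioned in (S2). Let $\mathcal A$ be the set of atoms $P(u)$ with $u\in W$. The states are the subsets of $\mathcal A$. For a state $X$, let $X(t)$ be the set of instances of its atoms at $t$. With new constants $c_1,c_2,\dots$, the transitions are
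\[
[\varphi](X_1,\dots,X_m)\ \mapsto\ \{A\in\mathcal A\mid N\cup X_1(c_1)\cup\dots\cup X_m(c_m)\models A(\varphi(c_1,\dots,c_m))\}.
\]
They are computable by (K3). Let $\st(t)$ be the state reached by the code of $t$. We note three properties.
\begin{itemize}
\item[(i)] If $A\in\st(t)$, then $N\models A(t)$. For $t\in B$ and $A\in\mathcal A$, the converse holds.
\item[(ii)] If $A\in\mathcal A$ and $N\cup\st(t)(c_1)\models A(c_1)$, then $A\in\st(t)$.
\item[(iii)] For $u\in W$, we have $P(u)\in\st(t)$ if and only if $P(x)\in\st(u(t))$.
\end{itemize}
Property (i) follows by induction on the code, substituting the $a_i$ for the $c_i$. For (ii), let $\varphi$ be the pattern of $t$ and substitute $\varphi(c_1,\dots,c_m)$ for $c_1$ in the given entailment.

For (iii), use induction on the number of factors of $u$. It suffices to show, for $u=v(s(x))$ with $v\in W$ and $s\in S$, that $P(u)\in\st(t)$ is equivalent to $P(v)\in\st(s(t))$. If $s(t)\in B$, both say $N\models P(u(t))$. Otherwise the latter says $N\cup\st(t)(c_1)\models P(u(c_1))$, and (ii) applies.

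Let $J=\{P(t)\mid P(x)\in\st(t)\}$. By (i), $J$ is contained in $\I_N$ and agrees with it on $B$. It remains to prove $J\models N$.

Call an instance of a clause of $N$ \emph{simple} if the argument of each of its atoms lies in $W\cup B$. Simple instances hold in $J$. Indeed, let the body be true in $J$ at $x=t$. Its ground atoms are entailed by $N$, and its other atoms lie in $\st(t)$ by (iii). A non-ground head then lies in $\st(t)$ by (ii), so it is true at $t$ by (iii). A ground head is entailed by $N$ and has its argument in $B$, so it is true as well. This covers all one-variable clauses of $N$.

Now consider a ground instance of a flat clause with at least two variables. Let $a_1,\dots,a_m$ be the distinct values of its variables. The instances of all its functional terms have the argument set $\{a_1,\dots,a_m\}$. There are three cases.

If one of these terms lies in $B$, then all of them and all $a_i$ do. So the instance is simple.

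Suppose that one of them is $s(a)\notin B$ with $s\in S$. Different arguments of $s$ have different values at $a$. Otherwise, exchanging two of them would give a second member of $S$ with the instance $s(a)$, which would then lie in $B$. So each $a_i$ is $u(a)$ for a unique argument $u$ of $s$. Substitute these arguments for the variables of the clause. By (S3), the result is a simple instance, and the given ground instance is its instance at $a$.

Otherwise all these terms, if there are any, are generic. Let the body be true in $J$. Instantiate the variables of the clause by the corresponding constants $c_i$ in place of the $a_i$. By the definition of the transitions, $N\cup\bigcup_i\st(a_i)(c_i)$ entails the resulting body, and hence the resulting head. If the head has a functional term, the original head lies in $J$ by the same definition. If the head is $P(c_j)$, substitute $a_i$ for each $c_i$ with $i\ne j$. By (i), we obtain $N\cup\st(a_j)(c_j)\models P(c_j)$. So $P(a_j)\in J$ by (ii).
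\end{proof}

\begin{theorem}[Decidability of the Minimal Model]\label{thm:flat}
Given a signature, a finite equality-free set $N$ of definite clauses that are each flat or one-variable, and a first-order sentence $\Psi$, it is decidable whether $N\models_\Ind\Psi$. The sentence $\Psi$ may contain equality.
\end{theorem}

\begin{proof}
If all predicates are unary, Lemmas~\ref{lem:codes} and~\ref{lem:regular} interpret $\I_N$ effectively in a structure covered by Lemma~\ref{lem:nf}.

In general, replace each atom $R(\bar t)$ with non-unary $R$ by $P_R(f_R(\bar t))$, using new symbols $P_R$ and $f_R$. This affects only one-variable clauses. Since $P_R$ occurs only together with $f_R$, derivations of ground atoms correspond to each other before and after the replacement. So the entailed atoms over $\T(\F)$ are the same. Add a new predicate $D$ and the flat clauses $D(x_1),\dots,D(x_n)\to D(g(x_1,\dots,x_n))$ for $g\in\F$. In the new minimal model, $D$ defines $\T(\F)$. Translate the atoms of $\Psi$ in the same way and relativize its quantifiers to $D$.
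\end{proof}

\subsection{The Classification for Minimal Models}

\begin{theorem}[Minimal Model Classification]\label{thm:minimal}
Let $\Sigma$ be a signature and $k\ge0$. Consider the problem whether $N\models_\Ind\Psi$, where $N$ is a finite set of definite $\Sigma$-clauses with at most $k$ variables per clause and $\Psi$ is any first-order $\Sigma$-sentence. This problem is decidable if and only if $k<d(\Sigma)$.
\end{theorem}

\begin{proof}
For $k\ge d(\Sigma)$, it is undecidable already for ground atoms $\Psi$, by Proposition~\ref{prop:ground}. For $k<d(\Sigma)$, case (a) is trivial and case (c) follows from Theorem~\ref{thm:flat}.

For the other cases, recall that ground completion turns a finite set $E$ of ground equations into an equivalent finite reduced convergent rewrite system. Let $L$ be the set of its left-hand sides. Then $\T(\F)/E$ is isomorphic to the following algebra on $\NF(L)$: the symbol $g$ maps $\bar t$ to the corresponding right-hand side if $g(\bar t)\in L$, and to $g(\bar t)$ otherwise. So the first-order theory of $\T(\F)/E$ is decidable by Lemma~\ref{lem:nf}. For $r=1$, this algebra is MSO-definable in $\T(\F)$, so its MSO theory is decidable by (K1).

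In case (d), $N$ is ground. Compute the clause heads that $N$ entails, and let $E$ be the set of equations among them. Then $\I_N$ is $\T(\F)/E$ together with the finite relations given by the other entailed heads. These relations are first-order definable.

In case (b), let $\mathfrak A$ be an $\F$-algebra. Let $\mathfrak A_N$ be its expansion by the least relations that satisfy the clauses of $N$ with non-equational heads. These relations are MSO-definable in $\mathfrak A$, uniformly in $\mathfrak A$. This is immediate for $p\le1$. For $k\le1$, take a set variable $X_C$ for each such clause $C$, and read each predicate $R$ as
\[
\bigcup_{C\text{ has head }R(\bar t(x))}\{\bar t(a)\mid a\in X_C\}.
\]
The least relations have this form. So a tuple belongs to one of them if and only if it does so under every choice of the $X_C$ that satisfies these clauses.

Without equality, $\I_N=\T(\F)_N$, and (K1) applies. With equality, there is only one unary symbol $s$. Enumerate increasing finite sets $E$ that exhaust the ground equations entailed by $N$. Stop when $(\T(\F)/E)_N\models N$, which is decidable. This condition holds exactly if $E$ generates the congruence of $\I_N$. In that case $\I_N=(\T(\F)/E)_N$, whose theory is decidable.

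The enumeration stops because every congruence on $\T(\F)$ is finitely generated. To see this, order the ground terms by depth and then by their constant. If $t$ is not the least member of its class, then neither is $s(t)$. For each constant $c'$, take the first term $s^n(c')$ that is not least in its class, if there is one, and equate it with the least member. These finitely many equations rewrite every term to the least member of its class.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For finite one-sorted signatures, we have determined the degree of fixed domain satisfiability for every quantifier prefix. We have also determined how many variables per clause a finite definite theory may have if the first-order theory of its minimal model is to be decidable. In the presence of a non-constant function symbol, the single number $d(\Sigma)$ marks the border for all three semantics.

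The calculus of Horbach and Weidenbach~\cite{HW10} succeeds when a recursively enumerable set of constraints covers all ground instances. This is a $\Pi^0_2$ condition. By Corollary~\ref{cor:entail}, it has exactly the strength that their conjectures require in general, and no arithmetical condition suffices for $\exists\forall$ conjectures. The same corollary shows that $\forall^*\exists\forall^*$ conjectures are decidable over finite one-variable clause sets if there is no equality.

The classification for the first-order semantics is due mainly to Gurevich, with decidable cases by L\"ob, Rabin, Maslov, Orevkov and Shelah~\cite{BGG}. It is well known that uninterpreted predicates over the natural numbers lead to analytical undecidability. For Presburger arithmetic with one unary predicate, see Halpern~\cite{Halpern}, and Horbach, Voigt and Weidenbach~\cite{HVW}, who also contrast the universal fragment with one alternation. Our lower bounds use standard source problems. Their purpose is to reach the exact thresholds for each signature.

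For minimal models, Horbach and Weidenbach~\cite{HW09a} decide $\forall\exists^*$-quantified conjunctions of atoms. They require unary function symbols, equality-free Horn clauses with linear positive literals, and a finitely saturating clause class. They also treat models given by atoms or by implicit generalizations~\cite{HW09b}. Those results cover some clause sets outside Theorem~\ref{thm:flat}. In turn, Theorem~\ref{thm:flat} allows arbitrary arities, recursive non-linear clauses and all first-order conjectures. Comon and Delor~\cite{CD94} decide the first-order theory of terms with regular membership predicates. Their theorem is the special case in which $N$ is a tree automaton.

Several techniques used here have earlier sources. Replacing variables by specially chosen terms and mapping them back, as in Theorem~\ref{thm:skolem}, is the idea of Groote's inverted substitutions for $\omega$-completeness~\cite{Groote}. The strategy of confining distant witnesses to a bounded set comes from~\cite{EGG}. Our proof of Lemma~\ref{lem:witness} combines it with the sunflower argument of Erd\H os and Rado~\cite{ER} and with the cyclic use of three witness sets known from two-variable logic~\cite{GKV}. Lemma~\ref{lem:nf} follows the tradition of disunification~\cite{CL89,CD94}. The decomposition into reduced contexts is taken from Seidl and Verma~\cite{SV08}.

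Our procedures are not saturation procedures, and we have not determined the complexity of the decidable cases. Many-sorted signatures and minimal models of non-Horn clause sets are not covered. Classes defined by the shape of their terms can also be decidable beyond the thresholds, as Theorem~\ref{thm:flat} and negative set constraints~\cite{AKW} show. Guarded and monadic clauses with equality are the natural next candidates.

\end{document}
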